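# The number of variables wrongly selected by cross-validation in an expectile linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linear expectile model, every subset of the explanatory variables is fitted on a small training set, and the subset with the best score on a large validation set is retained. Bousselmi and Ciuperca (2026) state that this rule is consistent for dimensions up to the training size. We give a counterexample, and we determine how the rule behaves over this whole range. For Gaussian designs with any well-conditioned covariance matrix, all relevant variables are found. The number of irrelevant variables retained follows a mixed Poisson law, or a law of large numbers, with an explicit intensity. This gives a necessary and sufficient condition for consistency, including for errors of infinite variance. For deterministic designs, we show that one thresholding step restores consistency, even with more variables than training observations.

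**Keywords:** cross-validation; expectile regression; false inclusions; Poisson approximation.

## 1 Introduction

Cross-validation (CV) ranks models by their predictions on observations that were not used to fit them (Stone, 1974). Surveys are given by Arlot and Celisse (2010) and Lei (2025). Shao (1993) showed that, to identify a linear model of fixed dimension, almost all the observations should be used for validation. Yang (2007) proved the consistency of a single split for comparing finitely many procedures, and Zheng, Xu and Yang (2026) extended this to perturbed covariates. Kim et al. (2025) treat the quantile loss.

When the dimension grows, Feng and Yu (2019) obtain consistency within a restricted list of models by averaging over many splits. Wieczorek and Lei (2022) study forward selection stopped by CV. Their least squares analysis already ties the split ratio to the square of the number of variables, and it is the closest precursor of one term in our formula. These works give conditions for correct selection. They do not describe the outcome of an exhaustive search when those conditions fail.

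Expectile regression (Newey and Powell, 1987) gives different weights to positive and negative squared residuals. Bousselmi and Ciuperca (2026), referred to below as BC, minimize the expectile validation score over all subsets of $p$ variables. With $n_{\mathcal A}$ training and $n_{\mathcal V}\gg n_{\mathcal A}$ validation observations, they state consistency for fixed $p$, and for $p=O(n_{\mathcal A}^c)$ with $0<c\le1$. Their proofs compare the true model with one competitor at a time. We show that the statements for growing $p$ are false.

The purpose of this paper is to replace them with a limit law. Suppose that $s$ variables are relevant, the design is Gaussian and the errors have finite variance. The number of irrelevant variables selected is then governed by
$$\lambda_n=\frac2\pi\,(p-s)\Big(\frac{n_{\mathcal A}}{n_{\mathcal V}}+\kappa\frac{s}{n_{\mathcal A}}\Big)^{1/2},\tag{1}$$
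where $\kappa\ge1$ is an explicit asymmetry constant. The rule is consistent exactly when $\lambda_n\to0$. We also obtain the limit law, with exact constants, when $\lambda_n$ stays of order one or diverges. The dimension may be proportional to $n_{\mathcal A}$, and the limit does not depend on the correlations between the variables. A version of (1) covers errors of infinite variance.

Section 2 gives the model and the assumptions, and Section 3 states the results. Section 4 compares them with the simulations of BC, and Section 5 concludes. All proofs are in Section 6.

## 2 Model and methods

We first fix the notation. The Euclidean and operator norms are both written $\|\cdot\|$. For an index set $\mathcal M$, $x_{\mathcal M}$ is a subvector and $\Sigma_{\mathcal M}$ a principal submatrix. The letter $C$ denotes a positive constant, independent of $n$, whose value may change. We write $A_n\asymp_{\mathbb P}B_n$ if both $A_n/B_n$ and $B_n/A_n$ are $O_{\mathbb P}(1)$.

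The model is
$$Y_i=X_i^\top\beta^*+\varepsilon_i,\qquad i=1,\dots,n,$$
with $\beta^*\in\mathbb R^p$. The errors are i.i.d. copies of a variable $\varepsilon$ whose law does not depend on $n$. Let $\mathcal M^*=\{j:\beta_j^*\ne0\}$ and $s=|\mathcal M^*|$. For a fixed $\tau\in(0,1)$, put
$$\rho(x)=|\tau-\mathbb 1_{x<0}|\,x^2,\qquad h(x)=2|\tau-\mathbb 1_{x<0}|,\qquad g(x)=\rho'(x)=h(x)x,$$
$$\bar h=\mathbb E[h(\varepsilon)],\qquad \kappa=\mathbb E[h(\varepsilon)^2]/\bar h^2 .$$

The sample is split, independently of the data, into a training set $\mathcal A$ and a validation set $\mathcal V$. Let $\widehat\beta^{\mathcal M}$ minimize $\sum_{i\in\mathcal A}\rho(Y_i-X_i^\top\beta)$ among vectors supported on $\mathcal M$. The estimator of BC is
$$\widehat{\mathcal M}_n=\arg\min_{\mathcal M\subseteq\{1,\dots,p\}}CVS(\mathcal M),\qquad CVS(\mathcal M)=\frac1{n_{\mathcal V}}\sum_{i\in\mathcal V}\rho(Y_i-X_i^\top\widehat\beta^{\mathcal M}).$$
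Whenever a minimizer is not unique, any measurable choice is allowed. The number of false inclusions is
$$N_n=|\widehat{\mathcal M}_n\setminus\mathcal M^*|.$$

The first assumptions are numbered as in BC.

**(A1)** $\mathbb E[\varepsilon^2]<\infty$ and $\mathbb E[g(\varepsilon)]=0$.

**(A2′)** With probability tending to one, the eigenvalues of $n_{\mathcal V}^{-1}\sum_{\mathcal V}X_iX_i^\top$ and of $n_{\mathcal A}^{-1}\sum_{\mathcal A}X_{i,\mathcal M^*}X_{i,\mathcal M^*}^\top$ lie in $[C^{-1},C]$.

**(A3′)** $|\beta_j^*|\ge C^{-1}$ for all $j\in\mathcal M^*$.

**(A4)** $n_{\mathcal A}\to\infty$ and $n_{\mathcal V}/n_{\mathcal A}\to\infty$.

BC state their eigenvalue condition (A2) for the full sample and use it on each part, as in (A2′). Assumption (A3′) takes the place of their identifiability condition (A3).

For the limit law, define
$$\sigma_{\mathcal A}^2=\frac1{n_{\mathcal A}}\sum_{i\in\mathcal A}g(\varepsilon_i)^2,\qquad \sigma_{\mathcal V}^2=\frac1{n_{\mathcal V}}\sum_{i\in\mathcal V}g(\varepsilon_i)^2,$$
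and consider the following assumptions.

**(B1)** $\mathbb E|\varepsilon|<\infty$, $\mathbb E[g(\varepsilon)]=0$, and $\mathbb P[|\varepsilon|\le x]\le Cx$ for all $x>0$.

**(B2)** The $X_i$ are i.i.d. $\mathcal N(0,\Sigma)$ and independent of the errors. The eigenvalues of $\Sigma$ lie in $[C^{-1},C]$.

**(B3)** $0\le s<p=O(n_{\mathcal A})$ and $s=o(n_{\mathcal A}^{1/2})$.

**(B4)** The following three quantities tend to zero in probability:
$$\frac{n_{\mathcal A}\sigma_{\mathcal V}^2}{n_{\mathcal V}\sigma_{\mathcal A}^2},\qquad \frac{s\,\sigma_{\mathcal A}^2\log^5n_{\mathcal A}}{n_{\mathcal A}},\qquad \frac{p\,\sigma_{\mathcal V}^2}{n_{\mathcal V}}.$$

The growth rates in (B3) include all those considered by BC, since each of their assumptions (A7) and (A7bis) forces $s=o(n_{\mathcal A}^{1/2})$. For errors of finite variance, (B4) follows from (A4), (B1) and (B3).

## 3 Asymptotic behavior of the CV model estimator

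We first give the limit law for Gaussian designs, then return to the deterministic designs of BC.

### 3.1 Case of a Gaussian design

Let
$$\chi_n^2=\frac{\big\|\Sigma_{\mathcal M^*}^{-1/2}\sum_{i\in\mathcal A}g(\varepsilon_i)X_{i,\mathcal M^*}\big\|^2}{\sum_{i\in\mathcal A}g(\varepsilon_i)^2}.$$
Under (B2), this variable is independent of the errors and is chi-squared with $s$ degrees of freedom. It is zero if $s=0$. Define
$$\theta_n^2=\frac{n_{\mathcal A}\sigma_{\mathcal V}^2}{n_{\mathcal V}\sigma_{\mathcal A}^2}+\kappa\frac{\chi_n^2}{n_{\mathcal A}},\qquad \Lambda_n=\frac2\pi(p-s)\theta_n .$$
The law of $\Lambda_n$ does not depend on $\Sigma$. Our main result is the following.

**Theorem 3.1.** *Under (A3′), (A4) and (B1)–(B4):*

*(i) $\mathbb P[\mathcal M^*\subseteq\widehat{\mathcal M}_n]\to1$.*

*(ii) For every integer $k\ge0$,*
$$\mathbb P[N_n=k]-\mathbb E\big[e^{-\Lambda_n}\Lambda_n^k/k!\big]\to0 .$$

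*(iii) If $\Lambda_n\to\infty$ in probability, then $N_n/\Lambda_n\to1$ in probability.*

*In particular, $\mathbb P[\widehat{\mathcal M}_n=\mathcal M^*]=\mathbb E[e^{-\Lambda_n}]+o(1)$. Thus $\widehat{\mathcal M}_n$ is consistent if and only if $\Lambda_n\to0$ in probability.*

The proof also shows which irrelevant variables are selected. They are those whose fitted coefficient is unusually small and happens to have the sign favored by the validation score.

#### 3.1.1 Errors of finite variance

**Corollary 3.1.** *Assume (A1), (A3′), (A4) and (B1)–(B3), and define $\lambda_n$ by (1).*

*(i) $\widehat{\mathcal M}_n$ is consistent if and only if $\lambda_n\to0$. If $\lambda_n\to\infty$, then $N_n\asymp_{\mathbb P}\lambda_n$.*

*(ii) Suppose also that $s\to\infty$ or $s=o(n_{\mathcal A}^2/n_{\mathcal V})$. If $\lambda_n\to\lambda<\infty$, then $N_n$ converges in law to a Poisson variable of mean $\lambda$. If $\lambda_n\to\infty$, then $N_n/\lambda_n\to1$ in probability.*

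**Remark 3.1.** Let $s\ge1$. Then
$$\lambda_n\ge\frac2\pi(p-s)\max\{n_{\mathcal A}^{-1/2},(s/n)^{1/4}\}.$$
So if $p$ is of exact order $n_{\mathcal A}^c$ with $1/2\le c\le1$, the estimator is inconsistent however large the validation set is.

If also $s=o(n^{1/3})$, a consistent split satisfying (A4) and (B3) exists if and only if $p-s=o((n/s)^{1/4})$. One may take $n_{\mathcal A}\sim(\kappa sn)^{1/2}$, which asymptotically minimizes (1).

#### 3.1.2 Errors of infinite variance

**Corollary 3.2.** *Assume (A3′), (A4) and (B1)–(B3). Suppose that, for some $\alpha\in(1,2)$, $x^\alpha\mathbb P[|\varepsilon|>x]\in[C^{-1},C]$ for large $x$. Suppose also that $s\log^5n_{\mathcal A}=o(n_{\mathcal A}^{2-2/\alpha})$ and $p=o(n_{\mathcal V}^{2-2/\alpha})$. Then part (i) of Corollary 3.1 holds with $\lambda_n$ replaced by*
$$(p-s)\big\{(n_{\mathcal A}/n_{\mathcal V})^{1-1/\alpha}+(s/n_{\mathcal A})^{1/2}\big\}.$$

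For fixed $p$, these growth conditions hold automatically and the displayed quantity tends to zero. For Gaussian designs, the fixed-dimension conclusion of BC therefore extends to these errors, under the same condition (A4) on the split.

### 3.2 Case of a deterministic design

The failure of consistency is not caused by the randomness of the design.

**Theorem 3.2.** *For every $c\in(0,1]$, there is a model with a deterministic $\pm1$ design, $s=1$, $p=\lfloor n_{\mathcal A}^c/2\rfloor$ and a uniformly random split, such that*
$$\mathbb P[\widehat{\mathcal M}_n=\mathcal M^*]\to0 .$$
*It satisfies all the hypotheses of BC's Theorem 3.2 if $c<1/2$, and all those of BC's Theorem 3.3 if $c\ge1/2$.*

Consistency can be recovered by removing the small coefficients from the selected model. Cleaning a model chosen by CV is a familiar idea; see Wasserman and Roeder (2009). Put
$$t_n=\big(n_{\mathcal A}^{-1/2}+p/n_{\mathcal V}\big)^{1/4},\qquad \widetilde{\mathcal M}_n=\big\{j:|\widehat\beta_j^{\widehat{\mathcal M}_n}|>t_n\big\}.$$

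**Theorem 3.3.** *Let the design be deterministic. Assume (A1), (A2′), (A3′), $n_{\mathcal A}\to\infty$, $s=O(n_{\mathcal A}^{1/2})$ and $p=o(n_{\mathcal V})$.*

*(i) $\mathbb P[\mathcal M^*\subseteq\widehat{\mathcal M}_n]\to1$ and $\mathbb P[\widetilde{\mathcal M}_n=\mathcal M^*]\to1$.*

*(ii) Assume also (A4), $s=o(p)$, $\mathbb E[\varepsilon^2]>0$ and $\max_{i,j}|X_{ij}|=o(n_{\mathcal A}^{1/2})$. Suppose that, with probability tending to one, $n_{\mathcal A}^{-1}\sum_{\mathcal A}X_iX_i^\top$ has norm at most $C$ and diagonal entries at least $C^{-1}$. Then $N_n/p\to0$ in probability.*

Part (i) requires neither (A4), nor $p<n_{\mathcal A}$, nor the design conditions (A5)–(A8) of BC. Part (ii) says that the unmodified estimator still excludes a proportion of the irrelevant variables that tends to one.

## 4 Comparison with simulation studies

The proof of Theorem 3.1 reduces the inclusion of a variable to an event of the form $\{G(G-2\theta G')<0\}$, with $G,G'$ independent standard normal variables. This event has probability $\pi^{-1}\arctan(2\theta)$.

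Table 1 of BC reports true negative rates for Gaussian errors, $n=500$, $p=7$ and $s=3$. Taking $\theta^2=n_{\mathcal A}/n_{\mathcal V}+3/n_{\mathcal A}$ gives the following values.

| $n_{\mathcal V}/n$ | 0.2 | 0.8 | 0.9 |
|---|---|---|---|
| Rate reported by BC | 0.599 | 0.721 | 0.782 |
| $1-\pi^{-1}\arctan(2\theta)$ | 0.578 | 0.741 | 0.780 |

This comparison is only an illustration, since the theorem concerns $\theta\to0$.

## 5 Conclusion

Exhaustive CV with a single split finds the relevant variables. Under a Gaussian design, it also admits each irrelevant variable at an asymptotic rate $2\theta_n/\pi$. A larger validation set reduces only the first term of $\theta_n^2$. The second term comes from estimating the relevant coefficients, and it rules out consistency once $s\ge1$ and $p$ reaches the order $n_{\mathcal A}^{1/2}$. Thresholding removes these false inclusions.

The exact limit law is proved for Gaussian designs only. We have not studied the adaptive LASSO criterion of BC.

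## 6 Proofs of main results

Write $m=n_{\mathcal A}$, $v=n_{\mathcal V}$, $S=\mathcal M^*$ and $q=p-s$. We condition on the split. Inequalities involving the data are understood to hold on an event of probability tending to one.

Let
$$L_{\mathcal A}(u)=\frac1m\sum_{i\in\mathcal A}\rho(\varepsilon_i-X_i^\top u),$$
and define $L_{\mathcal V}$ in the same way. For $J\subseteq S^c$, put $u^J=\widehat\beta^{S\cup J}-\beta^*$. This vector minimizes $L_{\mathcal A}$ among vectors supported on $S\cup J$, and $CVS(S\cup J)=L_{\mathcal V}(u^J)$. Also put $u^0=u^\emptyset$ and $\widehat u=\widehat\beta^{\widehat{\mathcal M}_n}-\beta^*$.

The difference quotients of $g$ lie in $[2\min(\tau,1-\tau),2]$. Hence a lower bound on a Gram matrix makes the corresponding loss strongly convex, and an upper bound makes its gradient Lipschitz. Under (A2′), the inequality $L_{\mathcal V}(\widehat u)\le L_{\mathcal V}(u^0)$ gives
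$$C^{-1}\|\widehat u\|^2-\|\nabla L_{\mathcal V}(0)\|\,\|\widehat u\|\le\|\nabla L_{\mathcal V}(0)\|\,\|u^0\|+C\|u^0\|^2 .$$
Together with the strong convexity of $L_{\mathcal A}$ on $S$, this yields
$$\|u^0\|\le C\|\nabla_SL_{\mathcal A}(0)\|,\qquad \|\widehat u\|\le C\big(\|\nabla_SL_{\mathcal A}(0)\|+\|\nabla L_{\mathcal V}(0)\|\big).\tag{2}$$

### 6.1 Lemmas for the Gaussian design

The assumptions of Theorem 3.1 hold throughout this subsection. Put $d_k=s+k\log(ep/k)+\log m$, where $x\log(y/x)=0$ at $x=0$.

**Lemma 6.1.** *(a) Simultaneously for all $I\subseteq\mathcal A$, all $J\subseteq S^c$ and all $u$ supported on $S\cup J$,*
$$\sum_{i\in I}(X_i^\top u)^2\le C\{|I|\log(em/|I|)+d_{|J|}\}\|u\|^2 .$$
*In particular, $\nabla L_{\mathcal A}$ is $C$-Lipschitz on $\mathbb R^p$.*

*(b) Let $M\supseteq S$ be a random set with $|M|=o_{\mathbb P}(m)$. Let $u,\Delta$ be random vectors supported on $M$, of norm $o_{\mathbb P}(1)$. Then, for $l=0,1,2$,*
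$$\Big\|\frac1m\sum_{i\in\mathcal A}h(\varepsilon_i-X_i^\top u)^lX_{i,M}X_{i,M}^\top-\mathbb E[h(\varepsilon)^l]\Sigma_M\Big\|=o_{\mathbb P}(1),\tag{3}$$
$$\nabla_ML_{\mathcal A}(u+\Delta)-\nabla_ML_{\mathcal A}(u)=\bar h\Sigma_M\Delta_M+o_{\mathbb P}(\|\Delta\|),\tag{4}$$
$$L_{\mathcal A}(u+\Delta)-L_{\mathcal A}(u)=\nabla L_{\mathcal A}(u)^\top\Delta+\tfrac12\bar h\,\Delta^\top\Sigma\Delta+o_{\mathbb P}(\|\Delta\|^2).\tag{5}$$
*The same relations hold on $\mathcal V$, where $M$ may be $\{1,\dots,p\}$. In particular, (A2′) holds.*

**Proof.** Let $G$ be an $\ell\times r$ standard Gaussian matrix with rows $G_i$. We use two standard bounds. First,
$$\mathbb P[\|G\|>\sqrt\ell+\sqrt r+t]\le2e^{-t^2/2}$$
(Vershynin, 2012, Corollary 5.35). Second, for fixed weights $w_i\in[0,4]$, Bernstein's inequality on a $1/4$-net of the sphere gives, with probability at least $1-2e^{-t}$,
$$\Big\|\frac1\ell\sum_iw_i(G_iG_i^\top-\mathrm{Id})\Big\|\le C\Big(\sqrt{\frac{r+t}\ell}+\frac{r+t}\ell\Big).$$

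There are at most $(em/\ell)^\ell(ep/k)^k$ pairs $(I,J)$ of sizes $(\ell,k)$, and there are $O(m^2)$ pairs of sizes. The first bound, with $t^2=2\{\ell\log(em/\ell)+k\log(ep/k)+3\log m\}$, proves (a).

For (b), condition on the errors and apply the second bound to every $J$, with $t=|J|\log(ep/|J|)+2\log m$. Since $p=O(m)$, we have $d_{|M\setminus S|}=o_{\mathbb P}(m)$. With the law of large numbers, this proves (3) for $u=0$.

Now let
$$I=\{i\in\mathcal A:|\varepsilon_i|\le|X_i^\top u|+|X_i^\top\Delta|\},\qquad \delta=\|u\|+\|\Delta\|+1/m .$$
By (a) and (B1),
$$|I|\le\#\{i\in\mathcal A:|\varepsilon_i|\le\sqrt\delta\}+Cm\delta=o_{\mathbb P}(m).$$
By (a) again, the indices in $I$ contribute $o_{\mathbb P}(1)$ to (3), whatever their weights in $[0,4]$. Outside $I$, the residual has the sign of $\varepsilon_i$ along the segment from $u$ to $u+\Delta$. So (3) holds uniformly on this segment, and integration gives (4) and (5).

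The same argument applies on $\mathcal V$, where $p=o(v)$. ∎

From now on, when studying models that contain $S$, we use a change of variables. We whiten $X_{i,S}$, and we replace each irrelevant variable by its standardized residual from the population regression on $X_{i,S}$. The fitted values of these models are unchanged. We may therefore assume that
$$\Sigma=\mathrm{diag}(\mathrm{Id}_s,R),$$
where $R$ is a correlation matrix with eigenvalues in $[C^{-1},C]$.

Let $\mathcal F$ be the $\sigma$-field generated by the errors and the relevant columns. The irrelevant columns are independent of $\mathcal F$. The residuals $e_i=\varepsilon_i-X_i^\top u^0$, $1\le i\le n$, are $\mathcal F$-measurable.

**Lemma 6.2.** *We have $Q:=\sum_{i\in\mathcal A}(|e_i|+1/m)^{-1}=O_{\mathbb P}(m\log m)$.*

**Proof.** Let $u^{(i)}$ be the analogue of $u^0$ computed without observation $i$, and put $e_i'=\varepsilon_i-X_i^\top u^{(i)}$.

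Lemma 6.1(a) gives $\max_{i\in\mathcal A}\|X_{i,S}\|^2=o(m)$. So each summed loss with one observation removed is strongly convex on $S$, with modulus at least $m/C$. Its gradient on $S$ is zero at $u^{(i)}$ and equals $g(e_i)X_{i,S}$ at $u^0$. Hence, for all $i\in\mathcal A$,
$$|e_i'-e_i|\le C|e_i|\,\|X_{i,S}\|^2/m\le|e_i|.$$
It follows that $Q\le2\sum_{\mathcal A}(|e_i'|+1/m)^{-1}$.

Given the other observations, $G=X_i^\top u^{(i)}$ is a centered normal variable independent of $\varepsilon_i$. The function $x\mapsto\mathbb P[|x-G|\le t]$ has integral $2t$, and its upper level sets are intervals centered at zero. Applying (B1) to these intervals gives $\mathbb P[|e_i'|\le t]\le Ct$. Thus $\mathbb E[(|e_i'|+1/m)^{-1}]\le C\log m$, and Markov's inequality concludes the proof. ∎

The next lemma computes the first-order change in the validation score, for all $J$ at once.

**Lemma 6.3.** *There are $\mathcal F$-measurable variables $\nu,\vartheta>0$ and random vectors $U,W\in\mathbb R^{S^c}$ with the following properties.*

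*(a) Given $\mathcal F$, the vectors $\vartheta U$ and $W$ are independent $\mathcal N(0,R)$. Moreover,*
$$\vartheta=\theta_n(1+o_{\mathbb P}(1))=o_{\mathbb P}(1),\qquad p\nu^2=o_{\mathbb P}(1),\qquad \nabla_{S^c}L_{\mathcal A}(u^0)=-\nu U .$$

*(b) For every $J\subseteq S^c$, with $k=|J|$, $\Delta=u^J-u^0$ and $B=\|\Delta\|$, we have $\nu\|U_J\|\le CB$ and*
$$\big|\nabla L_{\mathcal V}(u^0)^\top\Delta+\nu W_J^\top\Delta_J\big|\le o_{\mathbb P}(1)B^2+\nu B\Big\{o_{\mathbb P}(1)+O_{\mathbb P}(1)\frac{k\log(ep/k)}{\sqrt m}\Big\}.\tag{6}$$
*The $o_{\mathbb P}$ and $O_{\mathbb P}$ terms do not depend on $J$.*

**Proof.** *Part (a).* Define
$$H=\frac1m\sum_{i\in\mathcal A}h(e_i)X_{i,S}X_{i,S}^\top,\qquad a=H^{-1}\nabla_SL_{\mathcal V}(u^0).$$
If $s=0$, all terms involving $a$ or $u^0$ vanish. Otherwise $\chi_n^2\asymp_{\mathbb P}s$ and $\|\nabla_SL_{\mathcal A}(0)\|^2=\sigma_{\mathcal A}^2\chi_n^2/m$. By (2), (4) and (B4),
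$$\bar h^2\|u^0\|^2=(1+o_{\mathbb P}(1))\,\sigma_{\mathcal A}^2\chi_n^2/m=o_{\mathbb P}(\log^{-5}m).\tag{7}$$
By (B4) again, $\|\nabla_SL_{\mathcal V}(0)\|^2=O_{\mathbb P}(s\sigma_{\mathcal V}^2/v)=o_{\mathbb P}(\|u^0\|^2)$. Relations (3) and (4) then give $a=u_S^0+o_{\mathbb P}(\|u^0\|)$.

Define $\mathcal F$-measurable vectors $\zeta,\xi\in\mathbb R^n$ by
$$\zeta_i=\frac{g(e_i)}m,\quad \xi_i=\frac{h(e_i)X_{i,S}^\top a}m\quad(i\in\mathcal A),\qquad\qquad \zeta_i=0,\quad \xi_i=\frac{g(e_i)}v\quad(i\in\mathcal V).$$
Replacing $\varepsilon_i$ by $e_i$ changes $\sigma_{\mathcal A}$ and $\sigma_{\mathcal V}$ by at most $C\|u^0\|=o_{\mathbb P}(1)$. Both are bounded away from zero in probability. With (3) for $l=2$ and (7), we obtain
$$\|\zeta\|^2=(1+o_{\mathbb P}(1))\frac{\sigma_{\mathcal A}^2}m,\qquad \|\xi\|^2=(1+o_{\mathbb P}(1))\Big(\frac{\sigma_{\mathcal V}^2}v+\kappa\frac{\sigma_{\mathcal A}^2\chi_n^2}{m^2}\Big),\tag{8}$$
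and $\|a\|=O_{\mathbb P}(\sqrt m\,\|\xi\|)$.

The function $h(x)g(x)$ is Lipschitz, so
$$\Big\|\frac1m\sum_{\mathcal A}h(e_i)g(e_i)X_{i,S}\Big\|\le\Big\|\frac1m\sum_{\mathcal A}h(\varepsilon_i)g(\varepsilon_i)X_{i,S}\Big\|+C\|u^0\|=O_{\mathbb P}\big(\sigma_{\mathcal A}\sqrt{s/m}\big).$$
Therefore $|\zeta^\top\xi|=O_{\mathbb P}(\sqrt{s/m})\,\|\zeta\|\,\|\xi\|$.

Write $\xi=\omega\zeta+\xi'$ with $\xi'\perp\zeta$. Then $\|\xi'\|=(1+o_{\mathbb P}(1))\|\xi\|$ and $|\omega|\le\|\xi\|/\|\zeta\|=o_{\mathbb P}(1)$. Set
$$\nu=\|\xi'\|,\qquad\vartheta=\frac\nu{\|\zeta\|},\qquad U=\frac1\nu\sum_{i=1}^n\zeta_iX_{i,S^c},\qquad W=\frac1\nu\sum_{i=1}^n\xi_i'X_{i,S^c}.$$
Part (a) follows from the orthogonality of $\zeta$ and $\xi'$, from (8) and from (B3)–(B4).

*Part (b).* Since $\nabla_JL_{\mathcal A}(u^J)=0$ and $\nabla L_{\mathcal A}$ is Lipschitz, we have $\nu\|U_J\|\le CB$.

Put $t_i=X_i^\top\Delta$, $I=\{i\in\mathcal A:|e_i|\le|t_i|\}$ and $\ell=|I|$. For $i\in\mathcal A$,
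$$g(e_i-t_i)-g(e_i)=-h(e_i)t_i+r_i,\qquad |r_i|\le2|t_i|\mathbb 1_{i\in I}.$$
Both fits satisfy the first-order conditions on $S$, so $\sum_{\mathcal A}\{g(e_i-t_i)-g(e_i)\}X_{i,S}=0$. Multiplying by $a^\top/m$ gives
$$\nabla_SL_{\mathcal V}(u^0)^\top\Delta_S=-\sum_{i\in\mathcal A}\xi_iX_{i,J}^\top\Delta_J+\mathcal R,\qquad \mathcal R=\frac1m\sum_{i\in I}(X_{i,S}^\top a)r_i .$$
Adding $\nabla_JL_{\mathcal V}(u^0)^\top\Delta_J=-\sum_{\mathcal V}\xi_iX_{i,J}^\top\Delta_J$, we obtain
$$\nabla L_{\mathcal V}(u^0)^\top\Delta=-\nu(W_J+\omega U_J)^\top\Delta_J+\mathcal R .$$
The term containing $\omega$ is at most $C|\omega|B^2$ in absolute value. By the Cauchy–Schwarz inequality and Lemma 6.1(a),
$$|\mathcal R|\le C\|a\|B\,(\ell\log m+d_k)/m .$$

It remains to bound $\ell$. If $\ell\log m\ge d_k$, then $\sum_It_i^2\le CB^2\ell\log m$. Two applications of the Cauchy–Schwarz inequality give
$$\ell^2\le Q\sum_{i\in I}(|e_i|+1/m)\le Q\ell\big(CB\sqrt{\log m}+1/m\big).$$
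By Lemma 6.2 we therefore have, in all cases,
$$\ell\log m\le d_k+O_{\mathbb P}(1)\big(mB\log^{5/2}m+\log^2m\big).$$
Finally, $\|a\|\log^{5/2}m=o_{\mathbb P}(1)$, $\|a\|=O_{\mathbb P}(\sqrt m\,\nu)$ and $s+\log^2m=o(\sqrt m)$. This proves (6). ∎

Put $K=1+q\vartheta$. Then $K=o_{\mathbb P}(m)$ and $\nu^2K=o_{\mathbb P}(1)$. Given $\mathcal F$, the variable $U_j$ is independent of $W_j$ and has density at most $\vartheta$. So for $\phi\ge0$ and $G\sim\mathcal N(0,1)$,
$$\mathbb E\Big[\sum_{j\in S^c}\phi(U_j,W_j)\,\Big|\,\mathcal F\Big]\le K\int_{\mathbb R}\mathbb E[\phi(x,G)]\,dx.\tag{9}$$

The last lemma explains why the correlations disappear from the limit. Its proof adapts the decoupling and symmetrization method used for random submatrices by Bourgain and Tzafriri (1987) and Rudelson and Vershynin (2007).

**Lemma 6.4.** *Let $J\subseteq S^c$ and $y\in\mathbb R^J$ depend on the data in any way. If $\|U_J\|^2=O_{\mathbb P}(K)$ and $|y_j|\le1+2|W_j|$ for all $j\in J$, then*
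$$\|(R_J-\mathrm{Id})y\|=o_{\mathbb P}(\sqrt K).$$

**Proof.** For $L\ge1$,
$$\sum_{j\in J}W_j^2\mathbb 1_{|W_j|>L}\le\frac{\|U_J\|^2}L+\sum_{j\in S^c}W_j^2\mathbb 1_{|W_j|>L,\ U_j^2\le LW_j^2}.$$
By (9), the last sum has conditional mean at most $CK/L$. Since $L$ is arbitrary, it suffices to treat bounded $y$. We may thus assume that $\|y\|_\infty\le1$.

Fix constants $C_1$ and $L$, and work on the event $\|U_J\|^2\le C_1K$. Let
$$D=R-\mathrm{Id},\qquad T=\{j:|U_j|\le L\},\qquad k'=C_1K/L^2 .$$
Then $|J\setminus T|\le k'$. Splitting the rows and the columns according to $T$ gives
$$\|D_Jy\|\le C\sqrt{k'}+\Omega_1+\Omega_2,\qquad \Omega_l=\sup_{x\in\mathcal X_l}\sum_{j\in T}|(Dx)_j| .\tag{10}$$
Here $\mathcal X_1$ consists of the vectors of the unit ball supported on $T$, and $\mathcal X_2$ of those with at most $k'$ nonzero coordinates.

Given $\mathcal F$, the variables $\Omega_l$ depend only on $U$. To bound their means, represent $\vartheta U$ as $\mu^{1/2}G+Z$. Here $\mu$ is the smallest eigenvalue of $R$, $G$ is a standard Gaussian vector, and $Z$ is independent of $G$. Given $\mathcal F$ and $Z$, the indicators $\delta_j=\mathbb 1_{j\in T}$ are independent, with means at most $\varrho=CL\vartheta$. The expectations below are conditional on $\mathcal F$ and $Z$.

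Let $\epsilon_j$ be independent random signs. The contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) states that, for $t$ ranging over a bounded set,
$$\mathbb E\sup_t\Big|\sum_j\epsilon_j|t_j|\Big|\le2\,\mathbb E\sup_t\Big|\sum_j\epsilon_jt_j\Big|.$$
We combine it with symmetrization and the bound $\|Dx\|_1\le C\sqrt q$. For a fixed index set $P$ and a fixed subset $\mathcal X$ of the unit ball, this gives
$$\mathbb E\sup_{x\in\mathcal X}\sum_{j\in P}\delta_j|(Dx)_j|\le C\varrho\sqrt q+4\,\mathbb E\sup_{x\in\mathcal X}|x^\top D\eta|,\qquad \eta_j=\epsilon_j\delta_j\mathbb 1_{j\in P}.\tag{11}$$

For $\Omega_2$, take $P=S^c$. The last supremum is at most $k'^{1/4}\|D\eta\|_4$, and
$$\mathbb E[(D\eta)_l^4]\le3\,\mathbb E\Big[\Big(\sum_jD_{lj}^2\delta_j\Big)^2\Big]\le C\varrho .$$
Hence $\mathbb E\Omega_2\le C\varrho\sqrt q+C(k'\varrho q)^{1/4}$.

For $\Omega_1$, let $P$ be an independent, uniformly random subset of $S^c$. As $D$ has zero diagonal, it equals four times the average over $P$ of its block with rows in $P$ and columns outside $P$. So $\Omega_1$ is at most four times the average over $P$ of the supremum on the left of (11), with $\mathcal X$ the unit ball supported on $T\setminus P$.

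Apply (11) conditionally on $P$ and $T\setminus P$. Its last expectation is
$$\mathbb E\|(D\eta)_{T\setminus P}\|\le C(\varrho|T\setminus P|)^{1/2}.$$
Since $\mathbb E|T|\le\varrho q$, we obtain $\mathbb E\Omega_1\le C\varrho\sqrt q$.

The conditional mean of the right side of (10) is therefore at most
$$C\sqrt K\,\big\{\sqrt{C_1}/L+L\sqrt\vartheta+(C_1/L)^{1/4}\big\}.$$
Apply Markov's inequality and let $n$, then $L$, then $C_1$ tend to infinity. ∎

### 6.2 Proofs of the theorems and corollaries

**Proof of Theorem 3.1.** In the original coordinates, relation (2) and (B4) give
$$\|\widehat u\|^2=O_{\mathbb P}\big(s\sigma_{\mathcal A}^2/m+p\sigma_{\mathcal V}^2/v\big)=o_{\mathbb P}(1).$$
With (A3′), this proves (i).

We now use the transformed coordinates, and work on the event $S\subseteq\widehat{\mathcal M}_n$. Put
$$\widehat J=\widehat{\mathcal M}_n\setminus S,\qquad f_j=U_j(U_j-2W_j),\qquad J^\circ=\{j\in S^c:f_j<0\}.$$
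We show that $\widehat J$ is close to $J^\circ$, and then count the elements of $J^\circ$.

*Step 1: both sets are small.* We claim that, for $J=\widehat J$ and for $J=J^\circ$,
$$|J|+\|U_J\|^2+\|W_J\|^2+\nu^{-2}\|u^J-u^0\|^2=O_{\mathbb P}(K).\tag{12}$$

First take $J=\widehat J$, with the notation of Lemma 6.3. Optimality and strong convexity give
$$0\ge L_{\mathcal V}(u^J)-L_{\mathcal V}(u^0)\ge\nabla L_{\mathcal V}(u^0)^\top\Delta+B^2/C .$$
Since $p=O(m)$, we have $k\log(ep/k)/\sqrt m\le C\sqrt k$. Lemma 6.3(b) therefore yields
$$\|U_J\|^2+\nu^{-2}B^2\le O_{\mathbb P}(1)\,\Xi,\qquad \Xi=1+\sum_{j\in J}(1+W_j^2).$$
For a large constant $C_1$, the event $\|U_J\|^2\le C_1\Xi$ has probability as close to one as we wish, for large $n$. On this event,
$$\Xi\le2\Xi-\|U_J\|^2/C_1\le2+\sum_{j\in S^c}\big[2(1+W_j^2)-U_j^2/C_1\big]_+ .$$
The right side is $O_{\mathbb P}(K)$ by (9). This proves (12) for $\widehat J$.

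For $j\in J^\circ$ we have $|U_j|\le2|W_j|$, so (9) bounds the first three terms of (12). In particular $|J^\circ|=o_{\mathbb P}(m)$. By (3) with $l=0$, the loss $L_{\mathcal A}$ is strongly convex on $S\cup J^\circ$. Hence $\|u^{J^\circ}-u^0\|\le C\nu\|U_{J^\circ}\|$, which completes (12).

*Step 2: expansion of the score.* Let $J$ be either of the two sets. By (12), we have $k=o_{\mathbb P}(m)$ and $B=O_{\mathbb P}(\nu\sqrt K)=o_{\mathbb P}(1)$. Relation (4) and the first-order conditions give
$$\Delta_S=o_{\mathbb P}(\nu\sqrt K),\qquad \Delta_J=\bar h^{-1}\nu R_J^{-1}U_J+o_{\mathbb P}(\nu\sqrt K).$$
Also $\sqrt{k/m}\,\log(ep/k)=o_{\mathbb P}(1)$, so the right side of (6) is $o_{\mathbb P}(\nu^2K)$. Relation (5) on $\mathcal V$ now gives
$$\frac{2\bar h}{\nu^2}\{CVS(S\cup J)-CVS(S)\}=\Phi(J)+o_{\mathbb P}(K),$$
where
$$\Phi(J)=U_J^\top R_J^{-1}U_J-2W_J^\top R_J^{-1}U_J .$$
Consequently,
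$$\Phi(\widehat J)\le\Phi(J^\circ)+o_{\mathbb P}(K).\tag{13}$$

*Step 3: comparison of the two sets.* For both sets, Lemma 6.4 gives $R_J^{-1}W_J=W_J+o_{\mathbb P}(\sqrt K)$. For $J^\circ$, it also applies to $y=U_{J^\circ}$. Thus
$$\Phi(J^\circ)=\sum_{j\in J^\circ}f_j+o_{\mathbb P}(K).$$

For $J=\widehat J$, let $y_j$ be the projection of $U_j$ onto $[-1-2|W_j|,\,1+2|W_j|]$. Completing the square and using Lemma 6.4, we get
$$U_J^\top R_J^{-1}U_J\ge2y^\top U_J-y^\top R_Jy=2y^\top U_J-\|y\|^2+o_{\mathbb P}(K).$$
Therefore
$$\Phi(\widehat J)\ge\sum_{j\in\widehat J}\widetilde f_j+o_{\mathbb P}(K),\qquad \widetilde f_j=2y_jU_j-y_j^2-2U_jW_j .$$
If $y_j=U_j$, which is the case for $j\in J^\circ$, then $\widetilde f_j=f_j$. Otherwise
$$\widetilde f_j\ge|U_j|\,(|y_j|-2|W_j|)=|U_j|>1 .$$
So (13) implies
$$\sum_{j\in\widehat J\triangle J^\circ}\min(|f_j|,1)=o_{\mathbb P}(K).$$

For $\delta\in(0,1)$ and any $w$, the set $\{x:|x(x-2w)|\le\delta\}$ has length at most $4\sqrt\delta$. By (9), the number of indices with $|f_j|\le\delta$ has conditional mean at most $4K\sqrt\delta$. Since $\delta$ is arbitrary,
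$$|\widehat J\triangle J^\circ|=o_{\mathbb P}(K).\tag{14}$$

*Step 4: the size of $J^\circ$.* Put $N^\circ=|J^\circ|$ and $\Lambda'=2q\vartheta/\pi$. The conditional law of $N^\circ$ depends on $\mathcal F$ only through $\vartheta$. First treat $\vartheta$ as a deterministic sequence tending to zero.

Fix $r\ge1$ and a set $I\subseteq S^c$ of size $r$. Let $\varphi_I$ be the $\mathcal N(0,R_I)$ density. We have $I\subseteq J^\circ$ exactly when $\vartheta U_j$ lies strictly between $0$ and $2\vartheta W_j$ for all $j\in I$. The densities $\varphi_I$ are uniformly Lipschitz, so uniformly in $I$,
$$\vartheta^{-r}\,\mathbb P[I\subseteq J^\circ]=\varphi_I(0)\,\mathbb E\Big[\prod_{j\in I}2|W_j|\Big]+O(\vartheta).$$
The leading term is a bounded continuous function of $R_I$. It equals $(2/\pi)^r$ when $R_I=\mathrm{Id}$.

Taking $r=1$ gives $\mathbb E N^\circ\sim\Lambda'$, which settles the case $\Lambda'\to0$. If instead $\Lambda'\to\lambda\in(0,\infty]$, then $q\to\infty$. Since $\sum_{j\ne l}R_{jl}^2\le Cq$, the matrix $R_I$ tends to $\mathrm{Id}$ in probability for a uniformly chosen $I$. Hence
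$$\mathbb E[N^\circ(N^\circ-1)\cdots(N^\circ-r+1)]\sim(\Lambda')^r .$$
For $\lambda<\infty$, the method of moments gives a Poisson limit. For $\lambda=\infty$, Chebyshev's inequality gives $N^\circ/\Lambda'\to1$ in probability.

Let $\pi_k(x)=e^{-x}x^k/k!$. By considering subsequences, we conclude that $\mathbb P[N^\circ=k]-\pi_k(\Lambda')\to0$ for every deterministic sequence $\vartheta\to0$.

For the actual random $\vartheta$, pass to subsequences along which $\vartheta\to0$ almost surely. This gives, for every deterministic $C_n\to\infty$,
$$\mathbb P[N^\circ=k\mid\mathcal F]-\pi_k(\Lambda')=o_{\mathbb P}(1),\qquad (N^\circ/\Lambda'-1)\mathbb 1_{K>C_n}=o_{\mathbb P}(1).\tag{15}$$

*Step 5: conclusion.* By (14), we can choose $C_n\to\infty$ so slowly that $C_n|\widehat J\triangle J^\circ|/K=o_{\mathbb P}(1)$. Then
$$\mathbb P[\widehat J\ne J^\circ,\ K\le C_n]\to0 .$$
On $\{K>C_n\}$, both $N_n$ and $N^\circ$ equal $\Lambda'(1+o_{\mathbb P}(1))$. On that event both exceed any fixed $k$, apart from a set of vanishing probability. Thus $\mathbb P[N_n=k]-\mathbb P[N^\circ=k]\to0$.

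Finally, $\Lambda'/\Lambda_n\to1$ in probability, and $\pi_k(x)$ is a bounded, uniformly continuous function of $\log x$. Statements (ii) and (iii) now follow from (14) and (15). ∎

**Proof of Corollaries 3.1 and 3.2.** Under (A1), $\sigma_{\mathcal V}^2/\sigma_{\mathcal A}^2\to1$ in probability. For $s\ge1$ we have $\chi_n^2\asymp_{\mathbb P}s$, and $\chi_n^2/s\to1$ in probability if $s\to\infty$. So $\Lambda_n\asymp_{\mathbb P}\lambda_n$, and $\Lambda_n/\lambda_n\to1$ in probability in the two cases of part (ii). Theorem 3.1 gives Corollary 3.1.

Under the tail condition of Corollary 3.2, $\sum_{i\le l}g(\varepsilon_i)^2\asymp_{\mathbb P}l^{2/\alpha}$. The lower bound comes from the largest term. The upper bound follows by truncating at a large multiple of $l^{1/\alpha}$ and applying Markov's inequality. Hence $\sigma_{\mathcal A}^2\asymp_{\mathbb P}m^{2/\alpha-1}$ and $\sigma_{\mathcal V}^2\asymp_{\mathbb P}v^{2/\alpha-1}$. This gives (B4) and the stated order of $\Lambda_n$, so Theorem 3.1 applies. ∎

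**Proof of Theorem 3.2.** Take $\tau=1/2$, standard normal errors, $m=\lfloor n/\log n\rfloor$ and $\beta^*=(1,0,\dots,0)^\top$. Use the Walsh design
$$X_{ij}=(-1)^{\langle i-1,\,j-1\rangle},$$
where the bracket is the scalar product of the binary expansions. The first column is constant. The first $l$ columns have a common period less than $2l$ and are orthogonal over each period. Their Gram matrix on the full sample is therefore $\mathrm{Id}+O(l/n)$ in operator norm.

We check the hypotheses of BC.

- Their (A1) and (A4) are clear, and their (A2) holds since $p=o(n)$.
- The quantity in their (A3) equals $n^{-1}\sum_i(1/2+\varepsilon_i)$ for every model omitting variable 1. It tends to $1/2$ almost surely.
- For $c<1/2$, their (A5)–(A7) reduce to $p/\sqrt m\to0$, $p/\sqrt v\to0$ and $p/m\to0$.
- Their (A6bis), (A7bis) and (A8) hold because $|X_{ij}|=1$ and $s=1$.

Let $l=\lfloor\log n\rfloor$, and apply Hoeffding's inequality for sampling without replacement. With probability tending to one, the Gram matrices of the first $l$ columns on $\mathcal A$ and on $\mathcal V$ are $\mathrm{Id}+O(m^{-1/3})$ entrywise. Fix such a split.

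Let bars denote training means. For $2\le j\le l$, put $\widetilde X_{ij}=X_{ij}-\bar X_j$ and
$$b_j=\frac{\sum_{\mathcal A}\widetilde X_{ij}\varepsilon_i}{\sum_{\mathcal A}\widetilde X_{ij}^2},\qquad w_j=\frac{\sum_{\mathcal V}\widetilde X_{ij}(\varepsilon_i-\bar\varepsilon)}{\sum_{\mathcal V}\widetilde X_{ij}^2}.$$
Adding variable $j$ to the true model changes the $i$th prediction by $b_j\widetilde X_{ij}$. Hence $CVS(\{1,j\})-CVS(\{1\})$ has the sign of $b_j(b_j-2w_j)$.

The centered Gaussian vectors $\sqrt m\,b$ and $\sqrt v\,w$ are independent, because $\sum_{\mathcal A}\widetilde X_{ij}=0$. Their covariance matrices are $\mathrm{Id}+O(m^{-1/3})$ entrywise; the term $\bar\varepsilon$ contributes only $O(vm^{-5/3})$. The Kullback–Leibler divergence of their joint law from the standard Gaussian law is thus $O(l^2m^{-2/3})$, which tends to zero. By Pinsker's inequality,
$$\mathbb P[\widehat{\mathcal M}_n=\mathcal M^*]\le\Big\{1-\frac1\pi\arctan\big(2\sqrt{m/v}\big)\Big\}^{l-1}+o(1).$$
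The right side tends to zero, since $l\sqrt{m/v}\sim\sqrt{\log n}$. ∎

**Proof of Theorem 3.3.** Fix a split satisfying the stated matrix bounds. By (A1),
$$\mathbb E\|\nabla_SL_{\mathcal A}(0)\|^2\le Cs/m,\qquad \mathbb E\|\nabla L_{\mathcal V}(0)\|^2\le Cp/v .$$
Relation (2) gives $\|\widehat u\|^2=O_{\mathbb P}(s/m+p/v)=O_{\mathbb P}(t_n^4)$. Since $t_n\to0$, we have $\|\widehat u\|=o_{\mathbb P}(t_n)$. With (A3′), this proves (i).

For (ii), put $T_j=m^{-1/2}\sum_{\mathcal A}X_{ij}g(\varepsilon_i)$. The gradient of $L_{\mathcal A}$ is Lipschitz, and its coordinates in $\widehat{\mathcal M}_n$ vanish at $\widehat u$. Hence
$$\sum_{j\in\widehat{\mathcal M}_n}T_j^2\le Cm\|\widehat u\|^2=O_{\mathbb P}(s+pm/v)=o_{\mathbb P}(p).$$
For every fixed $\delta>0$, it follows that
$$N_n\le\#\{j:|T_j|\le\delta\}+o_{\mathbb P}(p).$$
The Lindeberg theorem applies along any sequence of indices $j$, so $\limsup_n\max_j\mathbb P[|T_j|\le\delta]\le C\delta$. Apply Markov's inequality and let $\delta\to0$. ∎
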